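# Superconvergence of Piecewise Constant Controls for Nonsmooth Parabolic Control Problems with Quadratic Growth: The Sharp Order 4/3 for Lipschitz Optimal Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimal control of semilinear parabolic equations whose nonlinearity is an arbitrary maximal monotone graph through the origin. The obstacle problem is included. Controls are nonnegative and are approximated by functions that are piecewise constant in space. We assume that the control cost is smooth and uniformly convex, that quadratic growth holds at the optimal control, and that the state equation is solved exactly or sufficiently accurately. For integral costs, we prove that the discrete control is within $o(h)$ of the cell averages of the optimal control, with no assumption on its regularity or its active set. If the optimal control is bounded and uniformly Lipschitz in space, the distance is $O(h^{4/3})$. This order persists under a pointwise upper bound on the state, provided that the nonlinearity is Lipschitz and a Slater condition holds. Examples on quasi-uniform triangulations show that the exponent $4/3$ is sharp.

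## 1. Introduction

Piecewise constant functions are a standard discretization of constrained controls. They are only first order accurate, but the discrete control $u_h$ is often much closer to the cell averages $Q_hu$ of the optimal control $u$. This superconvergence underlies postprocessing and recovery type error estimators; see, for example, [1–5].

For semilinear parabolic equations, Dai and Chen [6] obtained $\|Q_hu-u_h\|\le Ch^{3/2}$. Their assumptions include two locally bounded derivatives of the nonlinearity, local uniform convexity of the reduced cost, Lipschitz continuity of $u$ in space, and a condition on the boundary of the active set. Their central step is that the costate changes by $O(h^2)$ when $u$ is replaced by $Q_hu$.

That step is not available for nonlinearities with kinks [7, 8], for the obstacle problem, or under pointwise state constraints. In these problems the costate need not depend continuously on the control. For elliptic variational inequalities, estimates of order almost one were derived from quadratic growth in [9–11]. For piecewise constant controls under state constraints, estimates of order at most one were given in [12, 13]. We know of no superconvergence result for piecewise constant controls that lets the nonsmoothness act on a set of positive measure. In this paper we show that superconvergence survives, and we determine its order.

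The model problem is

$$\min_{v\in K}\ J(v)=\int_{\Omega_T}\big(g(x,t,y)+j(v)\big)\,dx\,dt+\Psi(y),\tag{1}$$

$$y_t-\operatorname{div}(A\nabla y)+\phi(y)\ni f+v\ \text{ in }\Omega_T,\qquad y|_{\partial\Omega}=0,\qquad y|_{t=0}=y_0.\tag{2}$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz polytope, $\Omega_T=\Omega\times(0,T)$, and $K=\{v\in L^2(\Omega_T):v\ge0\}$. The graph $\phi$ is maximal monotone. The optional term $\Psi$ is Lipschitz in the maximum norm.

Assume (A1)–(A5) of Section 2, which include quadratic growth at $u$. Let $u_h$ minimize $J$ over the piecewise constant admissible controls near $u$. We prove the following.

* If $\Psi=0$, then $\|Q_hu-u_h\|=o(h)$ (Theorem 7).
* If $u\in L^\infty(0,T;W^{1,\infty})$, then $\|Q_hu-u_h\|\le Ch^{4/3}$. The constant depends on $\phi$ only through this norm of $u$ and the growth constants (Theorem 7).
* For such $u$, the order $4/3$ also holds under a state constraint $y\le y_b$, if $\phi$ is Lipschitz and the zero control is strictly feasible (Theorem 9).
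* The exponent $4/3$ is sharp for $\phi(y)=\min(y,0)$, for the obstacle problem, and for the state constrained heat equation (Theorem 13).

Theorem 10 adds a finite element approximation of the state. In general it requires a finer mesh or higher degree elements for the state.

Several ingredients are borrowed. The $L^1$ bound in the costate equation is classical in the control of variational inequalities [14]. Its use with difference quotients of $\phi$ follows Nochetto [15]; see also [16]. The truncation estimate is that of Boccardo and Gallouët [17]. The construction of comparison controls in both directions goes back to Falk [18], and quadratic growth is used as in [9]. The new step is to choose the comparison controls by a minimax argument, so that they work for all possible costates at once.

We write $(\cdot,\cdot)$ for the integral of a product over $\Omega_T$, $\|\cdot\|_r$ for the norm of $L^r(\Omega_T)$, and $\|\cdot\|=\|\cdot\|_2$. We abbreviate $L^r(0,T;X)$ to $L^r(X)$. Gradients are taken in $x$. Set $\mathcal L=\partial_t-\operatorname{div}(A\nabla\,\cdot)$ and $\mathcal L^*=-\partial_t-\operatorname{div}(A\nabla\,\cdot)$. Their solution operators, with zero boundary values and zero initial or final values respectively, are $S$ and $S^*$. Finally, $\mathsf T_I$ is the projection of $\mathbb R$ onto a compact interval $I$, and $\mathsf T_k=\mathsf T_{[-k,k]}$.

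Section 2 describes the approximation, and Section 3 contains the intermediate estimates. Superconvergence is proved in Section 4 and sharpness in Section 5. Section 6 concludes.

## 2. Approximation of the Optimal Control Problem

We assume the following throughout.

**(A1)** The matrix $A=A(x)$ is symmetric, bounded, measurable and uniformly positive definite. We have $\phi=\partial\Phi$, where $\Phi:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous with $\Phi(0)=0$. Moreover $f\in L^2(\Omega_T)$, $y_0\in H_0^1(\Omega)$ and $\Phi(y_0)\in L^1(\Omega)$.

**(A2)** The function $g$ is measurable, $g(\cdot,\cdot,0)\in L^1(\Omega_T)$, and $|g(x,t,a)-g(x,t,b)|\le C_g(1+|a|+|b|)|a-b|$.

**(A3)** We have $j\in C^2(\mathbb R)$ and $0<\alpha\le j''\le C_j$, and $j''$ is Lipschitz.

**(A4)** The functional $\Psi:L^2(\Omega_T)\to[0,\infty]$ satisfies $\Psi(y)\le\Psi(z)+\beta\|y-z\|_\infty$ whenever $y-z$ is bounded. If $\Psi=0$, we take $\beta=0$.

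**(A5)** The control $u\in K$ has $J(u)<\infty$. With $B_\rho=\{v:\|v-u\|\le\rho\}$, there are $c_0,\rho>0$ such that
$$J(v)\ge J(u)+c_0\|v-u\|^2\qquad\text{for all }v\in K\cap B_\rho.\tag{3}$$

The obstacle problem $y\ge0$ corresponds to the indicator function $\Phi$ of $[0,\infty)$. Condition (3) is the usual consequence of second order sufficient conditions; see [8].

We recall some standard facts [19]. Every $v\in L^2(\Omega_T)$ has a unique state $y(v)\in H^1(L^2)\cap L^\infty(H^1_0)$. By monotonicity, $\|y(v)\|_{L^\infty(L^2)}\le C(1+\|v\|)$ and
$$\|y(v)-y(w)\|_{L^\infty(L^2)}+\|\nabla(y(v)-y(w))\|\le C\|v-w\|_{L^2(H^{-1})}.\tag{4}$$
The Yosida approximation $\phi_\lambda$ is nondecreasing, vanishes at $0$, and has Lipschitz constant $1/\lambda$. Its states $y_\lambda(v)$ satisfy
$$\|\phi_\lambda(y_\lambda(v))\|^2+\lambda^{-1}\|y_\lambda(v)-y(v)\|^2\le C\big(\|f+v\|^2+\|\Phi(y_0)\|_{L^1(\Omega)}\big).\tag{5}$$

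Let $\mathcal T_h$ be any finite partition of $\Omega$ into convex cells of diameter at most $h\le1/2$. No shape regularity is required. Let $U_h\subset L^2(\Omega_T)$ consist of the functions that are constant on each cell for almost every $t$, and put $K_h=K\cap U_h$. We write $\bar w=Q_hw$ for the cell averages of $w$. The Poincaré inequality on convex sets [20] gives
$$\|w-\bar w\|\le \pi^{-1}h\|\nabla w\|.\tag{6}$$

For $\varepsilon\ge0$, we call $u_h\in K_h\cap B_\rho$ an **$\varepsilon$-solution** if
$$J(u_h)\le J(w)+\varepsilon\qquad\text{for all }w\in K_h\cap B_\rho.\tag{7}$$
Exact discrete minimizers have $\varepsilon=0$. The tolerance accounts for any approximation of the state equation.

For example, let $V_h\subset H_0^1(\Omega)$ be a Lagrange finite element space on a shape regular triangulation of size $h_y\le h$. Let $\Pi_h$ and $R_h$ be the $L^2$ and elliptic projections onto $V_h$. For a nondecreasing Lipschitz function $\tilde\phi$, define $y_h(v)$ by $y_h|_{t=0}=\Pi_hy_0$ and
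$$\int_\Omega\big(\partial_ty_h\,\chi+A\nabla y_h\cdot\nabla\chi+\tilde\phi(y_h)\chi\big)dx=\int_\Omega(f+v)\chi\,dx\qquad\text{for all }\chi\in V_h.\tag{8}$$
We write $J_h$ for the cost (1) evaluated with $y_h(v)$.

Constants $C$ may depend on $\Omega,T,A,f,y_0,j$, on the constants in (A2), (A4) and (A5), and on upper bounds for $\|u\|$ and $\|u\|_\infty$. Unless stated otherwise, they do not depend on $\phi$, on the partition, or on the parameter $\Lambda$ introduced below.

## 3. Some Preliminaries

We shall use the following minimax theorem [21, Chapter VI, Proposition 2.1]. Let $X$ and $Y$ be nonempty, bounded, closed, convex subsets of reflexive Banach spaces. If $F$ is continuous, convex in its first variable and concave in its second, then $\min_X\max_YF=\max_Y\min_XF$.

First, we construct a convex set that contains all relevant costates.

**Lemma 1.** *There is a bounded, closed, convex set $\mathcal P=-\mathcal P\subset L^{4/3}(\Omega_T)$ with the following properties. The functional $G(v)=J(v)-\int j(v)$ satisfies*
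$$G(v)\le G(w)+\max_{p\in\mathcal P}(p,v-w)\qquad\text{for }v,w\in B_\rho\text{ with }v-w\in L^4.\tag{9}$$
*For every $p\in\mathcal P$ and every compact interval $I$,*
$$\|\nabla\mathsf T_Ip\|^2\le C|I|.\tag{10}$$
*If $\Psi=0$, then $\mathcal P$ is bounded in $L^\infty$. None of the bounds depends on $\phi$ or $\|u\|_\infty$.*

*Proof.* Since $n\le3$, we have [22, Chapter III, §7]
$$\|S\psi\|_\infty+\|S^*\psi\|_\infty\le C\min\{\|\psi\|_4,\|\psi\|_{L^\infty(L^2)}\}.$$
By duality, $\|S^*\psi\|_{4/3}\le C\|\psi\|_1$. With $\psi$ ranging over $L^2(\Omega_T)$ and $M$ to be chosen, put
$$\mathcal P_1=\{S^*\psi:\|\psi\|_1\le M,\ \|S^*\psi\|_\infty\le M\},\qquad\mathcal P_2=\{S^*\psi:\|\psi\|_1\le2\beta\}.$$
Let $\mathcal P$ be the closure of $\mathcal P_1+\mathcal P_2$ in $L^{4/3}$. Only (9) and (10) need proof.

For $p=S^*\psi$, test the equation with $\mathsf T_Ip-\mathsf T_I0$, whose modulus is at most $|I|$. The time derivative contributes a nonnegative term. Hence $\|\nabla\mathsf T_Ip\|^2\le C|I|\,\|\psi\|_1$. Weak lower semicontinuity extends this bound to $\mathcal P$, which proves (10).

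For (9), suppose first that $\phi$ is Lipschitz. Then $z=y(v)-y(w)$ solves $\mathcal Lz+bz=v-w$, where the difference quotient $b\ge0$ of $\phi$ is bounded. Given $\gamma\in L^2$, let $p$ solve $\mathcal L^*p+bp=\gamma$ with zero boundary and final values. Then
$$(\gamma,z)=(p,v-w),\qquad|p|\le S^*|\gamma|,\qquad\|bp\|_1\le\|\gamma\|_1.$$
The second relation is the comparison principle. The third follows by testing with $k^{-1}\mathsf T_kp$ and letting $k\to0$. Thus $p=S^*\psi$ with $\|\psi\|_1\le2\|\gamma\|_1$.

Take for $\gamma$ the difference quotient of $g$ between the two states. It is bounded in $L^\infty(L^2)$ by (A2), so $p\in\mathcal P_1$ if $M$ is large enough. If instead $\|\gamma\|_1\le\beta$, then $p\in\mathcal P_2$. Taking the supremum over the latter $\gamma$ and adding, we obtain
$$\int_{\Omega_T}\big(g(y(v))-g(y(w))\big)+\beta\|y(v)-y(w)\|_\infty\le\max_{p\in\mathcal P}(p,v-w).$$
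For a general graph, apply this to $\phi_\lambda$ and let $\lambda\to0$, using (5) and the lower semicontinuity of the maximum norm. Now (A4) gives (9). ∎

Put $\mathcal M=j'(u)+\mathcal P$.

**Lemma 2.** *There is $p_*\in\mathcal P$ such that*
$$j'(u)=\max\{-p_*,j'(0)\}.\tag{11}$$
*Every $w\in\mathcal M\cup\{u\}$ satisfies*
$$\|w\|_{4/3}\le C,\qquad\|\nabla\mathsf T_kw\|^2\le Ck\quad\text{for all }k>0.\tag{12}$$
*If $\Psi=0$, these functions are uniformly bounded in $L^\infty\cap L^2(H^1)$.*

*Proof.* Let $X=\{s\in L^4:\max(-u,-1)\le s\le1\}$. For $s\in X$ and small $r>0$ we have $J(u+rs)\ge J(u)$. Apply (9), divide by $r$, and let $r\to0$. This gives $\max_{p\in\mathcal P}(p+j'(u),s)\ge0$.

By the minimax theorem, a single $p_*$ satisfies $(p_*+j'(u),s)\ge0$ for all $s\in X$. Hence $p_*+j'(u)\ge0$, with equality where $u>0$. This is (11).

For $p\in\mathcal P$ we now have $p+j'(u)=\max\{p-p_*,\,p+j'(0)\}$, and $(p-p_*)/2\in\mathcal P$. Truncation commutes with the maximum, so (10) gives (12) on $\mathcal M$. For $u$, use (10), (A3) and
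$$\mathsf T_ku=(j')^{-1}\big(\mathsf T_{[j'(0),j'(k)]}(-p_*)\big).$$
If $\Psi=0$, the bound in $L^\infty$ follows from Lemma 1 and (11). Then (12) bounds the gradients. ∎

In the rest of this section, $\Lambda\ge1$ and one of the following holds:

* $\Psi=0$, and $\Lambda$ is arbitrary;
* $u\in L^\infty(W^{1,\infty})$ and $\Lambda\ge\|\nabla u\|_\infty$.

In both cases $u$ is bounded, and $\|\nabla u\|\le C$ by (12). We put $d=u-\bar u$, so that $\|d\|\le Ch$. Define
$$N(s)=\max_{\mu\in\mathcal M}(\mu,s),\qquad D(v)=\int_{\Omega_T}\big(j(v)-j(u)-j'(u)(v-u)\big).$$
Then (9) becomes
$$J(v)\le J(w)+N(v-w)+D(v)-D(w).\tag{13}$$

The errors will be measured by $\delta>0$, where
$$\delta^2=\Lambda^2h^{8/3}+h^2\omega,\qquad\omega=\omega(\Lambda)=\inf\{\|\nabla(u-z)\|:z\in L^2(H^1),\ \|\nabla z\|_\infty\le\Lambda\}.\tag{14}$$
We always have $\omega\le C$, and $\omega=0$ in the second case. We also write $\ell=|\log h|$.

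It is convenient to compare pairs of points in one cell. On the triples $(x,x',t)$ with $x,x'$ in the same cell $\tau$, define the measure $d\nu=|\tau|^{-1}dx\,dx'\,dt$. Its marginals in $(x,t)$ and in $(x',t)$ are Lebesgue measure. Put
$$[w]=w(x,t)-w(x',t),\qquad w^*=\max\{|w(x,t)|,|w(x',t)|\}.$$
By (6),
$$\int[w]^2d\nu=2\|w-\bar w\|^2\le h^2\|\nabla w\|^2.\tag{15}$$
For $z$ as in (14), both $|[z]|$ and $|z-\bar z|$ are at most $\Lambda h$. Applying (15) to $u-z$ therefore gives
$$\int\big(|[u]|-\Lambda h\big)_+^2\,d\nu+\int_{\{|d|>2\Lambda h\}}d^2\le Ch^2\omega^2.\tag{16}$$

**Lemma 3.** *For $w\in\mathcal M\cup\{u\}$ and $k>0$,*
$$\int_{\{w^*\le k\}}[w]^2d\nu\le Ch^2k,\qquad\int_{\{w^*>h^{-6}\}}|[w]|\,d\nu\le Ch^2,\tag{17}$$
$$\int_{\Omega_T}\frac{(w-\bar w)^2}{|w|+|w-\bar w|+h^2}\le Ch^2\ell.\tag{18}$$

*Proof.* Where $w^*\le k$ we have $[w]=[\mathsf T_kw]$. Where $w^*>h^{-6}$ we have $|[w]|\le2h^2(w^*)^{4/3}$. Thus (17) follows from (12) and (15).

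Split the range of $w^*$ into $[0,h^2]$, $(h^{-6},\infty)$ and $O(\ell)$ dyadic intervals in between. Since $w^*\le|w(x,t)|+|[w]|$, (17) shows that each part contributes at most $Ch^2$ to
$$\int\frac{[w]^2}{|w(x,t)|+|[w]|+h^2}\,d\nu.$$
For $a>0$ the function $s\mapsto s^2/(a+|s|)$ is convex. Jensen's inequality in $x'$ yields (18). ∎

**Lemma 4.** *For $0<\sigma<1$ and $e\in U_h$,*
$$\int_{\{|d|>\sigma\bar u\}}d^2\le C_\sigma\delta^2,\tag{19}$$
$$|D(\bar u+e)-D(\bar u)-D(u+e)|\le C\delta\|e\|.\tag{20}$$

*Proof.* On $\{\sigma\bar u<|d|\le2\Lambda h\}$ we have $u+|d|+h^2\le C_\sigma\Lambda h$. By (18), this set contributes at most $C_\sigma\Lambda h^3\ell$ to (19). The rest is covered by (16).

For (20), put $F(s)=j(s+e)-j(s)$ on each cell. The left side equals $|\int(F(u)-F(\bar u))|$. We have $|F'|+|F''|\le C|e|$ and $\int F'(\bar u)d=0$. Hence it is at most
$$C\int|e|\min\{d^2,|d|\}\le C\|e\|\big(\Lambda h\|d\|+h\omega\big)\le C\delta\|e\|,$$
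where we used (16). ∎

The next estimate produces the exponent $4/3$.

**Lemma 5.** *Let $\mu\in\mathcal M$, and let $\theta\in U_h$ with $0\le\theta\le1$. Then*
$$|(\mu,\theta d)|\le C\delta\big(\delta+E^{1/2}\big),\qquad\text{where }E=\int_{\{\theta>0\}}|\bar\mu|\min\{|\bar\mu|,\bar u\}.\tag{21}$$

*Proof.* We have $(\mu,\theta d)=\frac12\int\theta[\mu][u]\,d\nu$. With $q=1_{\{\theta>0\}}\min\{|[u]|,\Lambda h\}$, it follows that
$$|(\mu,\theta d)|\le\int|[\mu]|\,q\,d\nu+\int|[\mu]|\big(|[u]|-\Lambda h\big)_+d\nu.$$
The last integral vanishes if $\Lambda\ge\|\nabla u\|_\infty$. If $\Psi=0$, it is at most $Ch^2\omega$ by Lemma 2, (15) and (16).

For the first integral, put $k_0=h^{4/3}$. By (17), the set $\{\mu^*\le k_0\}$ contributes at most $C\Lambda h^2k_0^{1/2}=C\Lambda h^{8/3}$, and the set $\{\mu^*>h^{-6}\}$ at most $C\Lambda h^3$. The remainder is covered by $O(\ell)$ sets $Y_k=\{k<\mu^*\le2k\}$ with $k=2^ik_0$, $i\ge0$. On each of them, (17) gives
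$$\int_{Y_k}|[\mu]|\,q\,d\nu\le Chk^{1/2}\Big(\int_{Y_k}q^2d\nu\Big)^{1/2}.\tag{22}$$
We split $Y_k\cap\{\theta>0\}$ into three parts.

(i) *The part where $|\bar\mu|\le k/2$.* At points with $|\mu|>k$ and $|\bar\mu|\le k/2$, the integrand in (18) is at least $k/10$. So this part has $\nu$-measure at most $Ch^2\ell/k$, and the integral of $q^2$ over it is at most $C\Lambda^2h^4\ell/k$.

(ii) *The part where $k/2<|\bar\mu|\le\bar u$.* Its measure is at most $4E/k^2$. The integral of $q^2$ is at most $4\Lambda^2h^2E/k^2$.

(iii) *The part where $|\bar\mu|>\max\{k/2,\bar u\}$.* Since $u\ge0$, we have $q^2\le\Lambda h\,(u(x,t)+u(x',t))$. The integral of $\bar u$ over the cells and times concerned is at most $2E/k$. Hence the integral of $q^2$ is at most $4\Lambda hE/k$.

The right side of (22) is therefore at most
$$C\Lambda\big(h^3\ell^{1/2}+h^2k^{-1/2}E^{1/2}+h^{3/2}E^{1/2}\big).$$
Summation over $k$ gives $C\Lambda\big(h^3\ell^{3/2}+(h^{4/3}+h^{3/2}\ell)E^{1/2}\big)$, and (21) follows. ∎

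We can now construct the two comparison controls.

**Lemma 6.** *Let $\Gamma\ge1$, $\eta>0$ and $\|d\|\le\rho/2$. The following statements hold with $C$ depending also on $\Gamma$ and $\eta$.*

(a) *There is a bounded $w\in K_h\cap B_\rho$ such that*
$$N(w-u)+\Gamma\|w-\bar u\|^2\le C\delta^2.$$

(b) *For every $v_h=\bar u+e\in K_h\cap B_{\rho/2}$ there is $v\in K\cap B_\rho$, with $v-v_h$ bounded, such that*
$$N(v-v_h)+\Gamma\|v-u-e\|^2\le\eta\|e\|^2+C\delta^2.$$

*Proof.* Let $M_u=\max\{1,\|u\|_\infty\}$. We require in addition that $|w-u|\le2M_u$ and $|v-v_h|\le2M_u$. These differences then range over bounded, closed, convex subsets of $L^4$. By the minimax theorem, it suffices to prove (a) and (b) with $N$ replaced by $(\mu,\cdot)$ for one arbitrary $\mu\in\mathcal M$. The controls $w$ and $v$ may then depend on $\mu$.

Fix $0<\kappa\le1/(6\Gamma)$ with $\kappa M_u|\Omega_T|^{1/2}\le\rho/2$. For $z\in K_h$ put
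$$m=\min\{\kappa\,\mathsf T_{M_u}\bar\mu,\ z\}\in U_h.$$
Then $z-m\ge0$, $|m|\le\kappa M_u$ and $\|m\|\le\rho/2$. Moreover,
$$m^2\le\kappa\bar\mu m\ \text{ everywhere},\qquad\bar\mu m\ge\kappa|\bar\mu|\min\{|\bar\mu|,\bar u\}\ \text{ where }z\ge\bar u/2.\tag{23}$$

(a) Take $z=\bar u$ and $w=\bar u-m$. This $w$ satisfies all the constraints. By (23) and Lemma 5 with $\theta=1$,
$$(\mu,w-u)+\Gamma\|m\|^2\le-\tfrac12(\bar\mu,m)+|(\mu,d)|\le-\tfrac\kappa2E+C\delta(\delta+E^{1/2})\le C\delta^2.$$

(b) Take $z=v_h$. Put $\theta=\min\{1,(v_h-m)/\bar u\}$ where $v_h\ge\bar u/2>0$, and $\theta=0$ elsewhere. Define
$$v=v_h-m+\theta d=(v_h-m-\theta\bar u)+\theta u\ge0.$$
Clearly $|v-v_h|\le2M_u$. We have $v-u=e-m-(1-\theta)d$, and $(1-\theta)d$ is orthogonal to $U_h$. Hence $\|v-u\|\le\|v_h-u\|+\|m\|\le\rho$.

The definition of $\theta$ gives $(1-\theta)\bar u\le2|e|+|m|$. We treat the sets $\{|d|\le\sigma\bar u\}$ and $\{|d|>\sigma\bar u\}$ separately and use (19). This yields
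$$\|v-u-e\|^2=\|m\|^2+\|(1-\theta)d\|^2\le3\|m\|^2+8\sigma^2\|e\|^2+C_\sigma\delta^2.$$
Choose $\sigma\in(0,1)$ with $8\Gamma\sigma^2\le\eta$. Since $v_h\ge\bar u/2$ wherever $\theta>0$, (23) and Lemma 5 give
$$(\mu,v-v_h)+3\Gamma\|m\|^2\le-\tfrac12(\bar\mu,m)+|(\mu,\theta d)|\le-\tfrac\kappa2E+C\delta(\delta+E^{1/2})\le C\delta^2.$$
The last two estimates prove (b). ∎

## 4. Superconvergence Properties

We begin with the main result, which covers both the control and the state. Put
$$\mathcal E_h=\|Q_hu-u_h\|+\|y(u_h)-y(u)\|_{L^\infty(L^2)}+\|\nabla(y(u_h)-y(u))\|.$$

**Theorem 7.** *Assume (A1)–(A5), and let $u_h$ be an $\varepsilon$-solution.*

(a) *If $u\in L^\infty(W^{1,\infty})$, then*
$$\mathcal E_h\le C\big((1+\|\nabla u\|_\infty)\,h^{4/3}+\varepsilon^{1/2}\big).$$

(b) *If $\Psi=0$, then $\mathcal E_h\le C(\delta+\varepsilon^{1/2})$ for every $\Lambda\ge1$, with no regularity assumption on $u$. In particular, $\mathcal E_h=o(h)$ whenever $\varepsilon=o(h^2)$.*

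*Proof.* We prove $\mathcal E_h\le C(\delta+\varepsilon^{1/2})$ in both cases, taking $\Lambda=1+\|\nabla u\|_\infty$ in (a). Since $\mathcal E_h\le C\rho$, we may assume that $\delta^2+\varepsilon$ is small. Then $h$ is small too, and $\|d\|\le\rho/2$. Set $\Gamma=1+c_0+C_j+2C_j^2/c_0$ and $\eta=c_0/8$.

First, we bound the discrete cost from above. Take $w$ from Lemma 6(a) and put $r=w-\bar u$. By (20) and (A3),
$$D(w)\le D(\bar u)+D(u+r)+C\delta\|r\|\le D(\bar u)+\Gamma\|r\|^2+C\delta^2.$$
Therefore (7), (13) and Lemma 6(a) give
$$J(u_h)-J(u)\le N(w-u)+D(w)+\varepsilon\le D(\bar u)+C\delta^2+\varepsilon.\tag{24}$$
Since $D(\bar u)\le Ch^2$, (3) shows that $u_h\in B_{\rho/2}$.

Next, we bound the discrete cost from below. Let $e=u_h-\bar u$. Take $v$ from Lemma 6(b) with $v_h=u_h$, and put $s=v-u-e$. By (3), (13) and (20),
$$c_0\|e+s\|^2\le J(v)-J(u)\le J(u_h)-J(u)-D(\bar u)+N(v-u_h)+D(v)-D(u+e)+C\delta\|e\|.$$
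We also have
$$\|e+s\|^2\ge\tfrac12\|e\|^2-\|s\|^2,\qquad D(v)-D(u+e)\le C_j\big(\|e\|\,\|s\|+\|s\|^2\big).$$
Young's inequality and the choice of $\Gamma$ now yield
$$\tfrac{3c_0}8\|e\|^2\le J(u_h)-J(u)-D(\bar u)+\big(N(v-u_h)+\Gamma\|s\|^2\big)+C\delta\|e\|.$$
Inserting (24) and Lemma 6(b), we obtain $\|e\|^2\le C(\delta^2+\varepsilon)$.

By (6), $\|u_h-u\|_{L^2(H^{-1})}\le C(\|e\|+h^2)$. The state estimate therefore follows from (4).

Finally, smooth functions are dense in $L^2(H^1)$, so $\omega(\Lambda)\to0$ as $\Lambda\to\infty$. If $\varepsilon=o(h^2)$ in case (b), then $\limsup_{h\to0}\mathcal E_h/h\le C\omega(\Lambda)^{1/2}$ for every $\Lambda$. Hence $\mathcal E_h=o(h)$. ∎

*Remark 8.* Suppose that $\Psi=0$, $\phi$ is Lipschitz, $A$ is the identity and $\Omega$ is convex. Then the regularity in (a) is automatic, so quadratic growth alone gives the order $4/3$.

Indeed, the states are then bounded in $L^\infty(H^1_0)\subset L^\infty(L^4)$. So are the functions $\gamma-bp$ in the proof of Lemma 1. On a convex domain, comparison with supporting half-spaces and interior estimates give $\|\nabla e^{t\Delta}\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$. Hence $\|\nabla e^{t\Delta}\|_{L^4\to L^\infty}\le Ct^{-1/2-n/8}$, which is integrable in $t$. We may therefore add the condition $\|\nabla S^*\psi\|_\infty\le M$ to the definition of $\mathcal P_1$, with $M$ now depending on $\phi$. The claim follows from (11).

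Next, we treat pointwise state constraints. Call $v\in K$ *feasible* if $y(v)\le y_b$, where $y_b$ is a given measurable function. Let $y^0$ be the state of the zero control.

**Theorem 9.** *Assume (A1)–(A3) and $\Psi=0$. Let $\phi$ be Lipschitz, and let $y^0\le y_b-s_0$ for a constant $s_0>0$. Let $u\in L^\infty(W^{1,\infty})$ be feasible, and assume (3) for feasible $v\in B_\rho$ only. If $u_h$ minimizes $J$ over the feasible elements of $K_h\cap B_\rho$, then $\mathcal E_h\le Ch^{4/3}$. Here $C$ depends also on $\phi$, $s_0$ and $\|\nabla u\|_\infty$.*

*Proof.* We use an exact penalty. Let $L$ be the Lipschitz constant of $\phi$, and put $V(v)=\|(y(v)-y_b)_+\|_\infty$. For $v\in K$ and $0\le s\le1$, the comparison principle gives
$$y(v)-y((1-s)v)\ge e^{-LT}s\,Sv\ge e^{-LT}s\,\big(y(v)-y^0\big).$$
Hence $y((1-s)v)\le y_b+V(v)-e^{-LT}ss_0$.

Let $v\in K\cap B_{\rho/2}$ with $V(v)\le t_0$, where $t_0>0$ is a small constant. With $s=e^{LT}V(v)/s_0$, the control $v'=(1-s)v$ is feasible and lies in $B_\rho$. Moreover $\|v'-v\|\le CV(v)$, and $v'\in K_h$ if $v\in K_h$.

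The functional $J$ is bounded and Lipschitz on $B_\rho$. Thus, for a fixed large $\beta$ and all $v\in K\cap B_{\rho/2}$, the functional $J_\beta=J+\beta V$ satisfies
$$J_\beta(v)\ge\begin{cases}J(v')+c_0\big|\,\|v-u\|^2-\|v'-u\|^2\big|&\text{if }V(v)\le t_0,\\ \sup_{B_\rho}J+c_0\rho^2&\text{otherwise.}\end{cases}$$
It follows that $J_\beta$ satisfies (A4) and (A5) with radius $\rho/2$. It also follows that $J_\beta(u_h)=J(u_h)\le J_\beta(w)$ for all $w\in K_h\cap B_{\rho/2}$.

We may assume that $h$ is small. Since $V(\bar u)\le T\|d\|_\infty\le Ch$, the choice $w=\bar u$ gives $J(u_h)-J(u)\le Ch$. By (3), $u_h\in B_{\rho/2}$. Thus $u_h$ is a $0$-solution for $J_\beta$, and Theorem 7(a) applies. ∎

We now include the finite element approximation of the state.

**Theorem 10.** *Assume (A1)–(A5) with $\Psi=0$, $\Omega$ convex and $A$ Lipschitz. Let $h$ be small, and let $u_h$ minimize $J_h$ over $K_h\cap B_\rho$. Then $u_h$ is an $\varepsilon$-solution, so that Theorem 7 applies, with $\varepsilon$ as follows.*

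(a) *If $\phi$ is arbitrary and $\tilde\phi=\phi_\lambda$ with $\lambda=h_y^2$, then $\varepsilon=Ch_y$.*

(b) *If $\phi$ is Lipschitz and $\tilde\phi=\phi$, then $\varepsilon=C\big(\|y(u)-R_hy(u)\|+h^3\big)$.*

*The constants depend also on the shape regularity of the state mesh, on $\|\Phi(y_0)\|_{L^1}$ in (a), and on the Lipschitz constant of $\phi$ in (b).*

*Proof.* In both cases, let $1/\lambda$ be a Lipschitz constant of $\tilde\phi$. For $v\in B_\rho$, let $z$ be the exact state for the nonlinearity $\tilde\phi$. Let $z_h$ solve (8) with $\tilde\phi(y_h)$ replaced by $\tilde\phi(z)$, and let $A_h$ be the discrete elliptic operator.

The function $\vartheta=\Pi_hz-z_h$ vanishes at $t=0$ and satisfies $\vartheta_t+A_h\vartheta=A_h(\Pi_hz-R_hz)$. Testing with $A_h^{-1}\vartheta$ gives $\|\vartheta\|\le\|z-R_hz\|$. Hence $\|z-z_h\|\le2\|z-R_hz\|$.

The function $\xi=\tilde\phi(y_h)-\tilde\phi(z)$ satisfies $\xi\,(y_h-z)\ge\lambda\xi^2$. Therefore $-\xi\,(y_h-z_h)\le(z-z_h)^2/(4\lambda)$. The energy estimate for $y_h-z_h$ now gives
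$$\|y_h(v)-z\|\le C(1+\lambda^{-1/2})\|z-R_hz\|.\tag{25}$$
By (A2), we also have $|J_h(v)-J(v)|\le C\|y_h(v)-y(v)\|$.

(a) By (5) and $H^2$ regularity on convex domains [23], $\|z\|_{L^2(H^2)}\le C$. Hence $\|z-R_hz\|\le Ch_y^2$. Together with (5) and (25), this gives $|J_h-J|\le Ch_y$ on $B_\rho$.

(b) Here $z=y(v)$ and $\|y(v)-y(u)\|_{L^2(H^2)}\le C\|v-u\|$. Thus
$$|J_h(v)-J(v)|\le C\big(\|y(u)-R_hy(u)\|+h^2\|v-u\|\big)\le Ch^2.\tag{26}$$
By (13), (6) and Lemma 2, $J(\bar u)-J(u)\le Ch^2$. Hence $J(u_h)-J(u)\le Ch^2$. By (3), every $w\in K_h\cap B_\rho$ with $J(w)\le J(u_h)$ satisfies $\|w-u\|\le Ch$. Applying the first inequality in (26) to $u_h$ and to such $w$ proves (7). ∎

In case (b), with $u\in L^\infty(W^{1,\infty})$, the order $4/3$ is attained by linear state elements if $h_y\le h^{4/3}$. It is attained by quadratic state elements on the control mesh itself if $y(u)\in L^2(H^3)$.

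As an application, recovery estimators of the type studied in [5] are asymptotically exact for every graph $\phi$ allowed by (A1).

**Corollary 11.** *Assume (A1)–(A5), $\Psi=0$ and $\nabla u\not\equiv0$. Let the $\mathcal T_h$ be quasi-uniform triangulations, and let $u_h$ be $\varepsilon$-solutions with $\varepsilon=o(h^2)$. Let $\mathcal G_h:U_h\to L^2(\Omega_T)$ be uniformly bounded linear operators with $\|z-\mathcal G_hQ_hz\|\le Ch^i\|z\|_{L^2(H^i)}$ for $i=1,2$. Then*
$$\|u-\mathcal G_hu_h\|=o(h),\qquad\frac{\|\mathcal G_hu_h-u_h\|}{\|u-u_h\|}\to1.$$

*Proof.* By density, $\|u-\mathcal G_hQ_hu\|=o(h)$. The first claim thus follows from Theorem 7(b). For smooth $z$, Taylor's formula gives $\|z-Q_hz\|\ge ch\|\nabla z\|-C_zh^2$. By density and (6), $\|u-u_h\|\ge\|d\|\ge c'h$ for small $h$, with $c'>0$. The second claim follows from the triangle inequality. ∎

## 5. Examples of Sharpness

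In this section we give problems with a smooth optimal control for which the order is exactly $4/3$.

*Example 12.* Let $\Omega=(0,1)^2$, $T=1$, $y_0=0$, $\Psi=0$ and $j(v)=\frac12(v-1)^2$, and let $A$ be the identity. Put
$$p=\tfrac12(1-t)\sin(\pi x_1)\sin(\pi x_2),\qquad u=1-p,\qquad f=-u,$$
so that $y(u)=0$. Fix $\chi\in C_c^\infty(\Omega_T)$ with $\int\chi\,(3u_{x_1}-u_{x_2})\ne0$, and let $Z$ be its support. We consider three problems.

(a) *A kink or a smoothed kink.* Take $\phi(y)=\frac12\big(y+\eta-\sqrt{y^2+\eta^2}\big)$ with $0\le\eta\le h^3$, and $g=(\mathcal L^*p+p/2)\,y$. For $\eta=0$ this is $\phi(y)=\min(y,0)$.

(b) *The obstacle problem.* Take the graph of the constraint $y\ge0$, and $g=(\mathcal L^*p+1)\,y$.

(c) *A state constraint.* Take $\phi=0$, $y_b=1-1_Z$ and $g=(\mathcal L^*p-1_Z)\,y$. The state $y^0=-Su$ is nonpositive, and negative on the compact set $Z$. So the Slater condition of Theorem 9 holds.

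Write the state equation as $\mathcal Ly+\xi=v-u$ with $\xi\in\phi(y)$. Then $(\mathcal L^*p,y)=(p,v-u-\xi)$. Since $j'(u)=-p$, we obtain
$$J(v)-J(u)=W(v)+\tfrac12\|v-u\|^2.\tag{27}$$
In the three cases, with $v$ feasible in (c), $W(v)$ equals
$$\tfrac12\int p\big(\sqrt{y^2+\eta^2}-\eta\big),\qquad\int\big(|y|+p|\xi|\big),\qquad\int_Z|y|.$$
Thus (3) holds with $c_0=1/2$ and any $\rho$. Since $p$ has a positive lower bound on $Z$, and $|\xi|\le|y|$ in (a), we also have
$$\int_Z\big(|y|+|\xi|\big)\le C\big(W(v)+h^3\big).\tag{28}$$

**Theorem 13.** *There is a family of conforming quasi-uniform triangulations with the following property. Let $u_h$ be an $\varepsilon$-solution of Example 12(a) or (b) with $\varepsilon\le h^{8/3}$, or the discrete minimizer of Example 12(c). Then there are $c,C>0$ such that, for small $h$,*
$$c\,h^{4/3}\le\|Q_hu-u_h\|\le C\,h^{4/3}.$$

*Proof.* The upper bound follows from Theorems 7 and 9. Inequality (24) holds in all three cases; in (c) we apply it to $J_\beta$. Since $D(\bar u)=\frac12\|d\|^2\le\frac12\|u_h-u\|^2$, it combines with (27) to give
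$$W(u_h)\le Ch^{8/3}.\tag{29}$$
The constant does not depend on the partition.

Now we construct the mesh. Start from the square grid of spacing $b$, where $1/b$ is a large integer. Put $\sigma=b\lceil Mb^{-1/3}\rceil$, with $M\ge1$ to be fixed. Bisect by a vertical line each grid column on which $\sin(\pi x_1/\sigma)<0$. Then cut every rectangle along its diagonal of negative slope.

We have $h=\sqrt2\,b$. Every triangle has legs $a\in\{b,b/2\}$ and $b$, so the meshes are quasi-uniform independently of $M$. The covariance matrix $\Sigma$ of the uniform distribution on such a triangle has first row $(a^2/18,\,-ab/36)$.

Let $\zeta=\sigma^2\chi\cos(\pi x_1/\sigma)$. For $\sigma\le1$, this function satisfies
$$|\zeta|\le C\sigma^2,\qquad|\zeta_t|+|\nabla^2\zeta|\le C,\qquad\nabla\zeta=-\pi\sigma\chi\sin(\pi x_1/\sigma)\,(1,0)+O(\sigma^2).$$
Taylor's formula on each cell gives $(\zeta,d)=\int\nabla\zeta\cdot\Sigma\nabla u+O(h^3)$.

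The first component of $\Sigma\nabla u$ is $b^2(2u_{x_1}-u_{x_2})/36$ where the sine is positive, and $b^2(u_{x_1}-u_{x_2})/72$ where it is negative. The positive and negative parts of the sine each have mean $1/\pi$. Averaging over periods gives
$$(\zeta,d)=-\frac{\sigma b^2}{72}\int\chi\,(3u_{x_1}-u_{x_2})+O(\sigma^2h^2+h^3).$$
Hence $|(\zeta,d)|\ge c_1\sigma h^2$ for small $h$, where $c_1>0$ does not depend on $M$.

On the other hand, the state equation for $u_h$, (28) and (29) give
$$|(\zeta,u_h-u)|=|(\mathcal L^*\zeta,y)+(\zeta,\xi)|\le C_1h^{8/3},$$
where $C_1$ does not depend on $M$. Since $d=(u_h-Q_hu)-(u_h-u)$, we conclude that
$$c_1\sigma h^2\le C\sigma^2\|Q_hu-u_h\|+C_1h^{8/3}.$$
We have $Mb^{2/3}\le\sigma\le2Mb^{2/3}$. Fix $M$ so large that $c_1\sigma h^2\ge2C_1h^{8/3}$. Then $\|Q_hu-u_h\|\ge ch^2/\sigma\ge c'h^{4/3}$. ∎

In Example 12(a) with $\eta=0$, Theorem 13 also applies to the scheme of [6], which uses linear state elements on the control mesh. Its minimizers lie in a fixed ball $B_\rho$ by coercivity. They are $Ch^3$-solutions by Theorem 10(b), because $y(u)=0$. Thus the order $3/2$ fails for that scheme when $\phi$ has a single kink, although $u$ and $y(u)$ are smooth and the control constraint is inactive.

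The choice $\eta=h^3$ shows in addition that the exponent in Theorem 7(a) cannot be raised for analytic nonlinearities, if the constant is to remain independent of $\phi$.

## 6. Conclusion

Superconvergence of piecewise constant controls does not require a differentiable state equation. For integral costs and an accurately solved state equation, quadratic growth implies superconvergence for every maximal monotone nonlinearity through the origin. For Lipschitz optimal controls the sharp order is $4/3$.

Some questions remain. We have not proved superconvergence in general for linear state elements on the control mesh, and we do not claim that the bound in Theorem 10(a) is sharp. For obstacle problems and state constraints, the Lipschitz continuity of $u$ is an assumption. It would also be of interest to discretize in time, and to decide whether uniform meshes restore the order $3/2$.
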